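# Vanishing Cursedness Need Not Restore Sequential Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the continuity and monotonicity properties of cursed sequential equilibrium (CSE), introduced by Fong, Lin, and Palfrey (2023), extend in finite multi-stage games with observed actions. We construct a game with three players, three stages, private values and independent types in which, for every degree of cursedness χ > 0, no χ-CSE shares a path of play with any sequential equilibrium. This refutes the claim that limits of χ-CSE as χ → 0 are sequential equilibria. We prove that claim for two-stage games and for two-player games with independent types, and show that it can fail with three stages once a third player or correlated types are allowed. Complete separation at all small χ requires nongeneric payoffs, but non-sequential limit outcomes occur on an open set of payoffs. We also characterize the sets of χ at which a pooling profile can be a CSE. These were claimed to be intervals starting at zero. With correlated types, every finite union of closed intervals in [0, 1) occurs in a two-player signaling game.

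## 1 Introduction

Cursed sequential equilibrium, due to Fong, Lin, and Palfrey (2023, henceforth FLP), carries the cursed equilibrium of Eyster and Rabin (2005) over to dynamic games. A χ-cursed player underestimates, at every stage, how much the actions of others depend on their types. At χ = 0 the concept is the sequential equilibrium of Kreps and Wilson (1982).

Two of FLP's general results describe how predictions vary with χ.¹ According to their Proposition 2 and Corollary 1, the equilibrium correspondence is upper hemicontinuous, so slightly cursed play is close to some sequential equilibrium. According to their Proposition 5, a pooling equilibrium survives any reduction in χ. This paper shows that both statements are false in general, gives conditions under which they hold, and shows how badly they can fail otherwise.

The difficulty in both cases is the consistency of beliefs. The proof of FLP's Proposition 2 checks that a limit of equilibria is sequentially rational, but not that it is consistent. The proof of their Proposition 5 checks a dampened updating inequality that is necessary for consistency but not sufficient. Section 2 therefore sets out the model and describes consistent beliefs exactly for χ > 0.

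Section 3 establishes the properties that do hold. By Proposition 1, the correspondence is upper hemicontinuous at every χ > 0. It is also upper hemicontinuous at zero if there are at most two stages, or two players with independent types. By Proposition 2, for generic payoffs *some* limit of CSE outcomes is a sequential equilibrium outcome. By Proposition 3, pooling outcomes survive a reduction in χ when types are independent.

Section 4 contains the main results. In Section 4.1, two witnesses report on independent facts to a judge. Both tell the truth, but a cursed judge keeps weight χ on the hypothesis that *both* reports were noise. If the second witness unexpectedly retracts, that hypothesis becomes his only explanation, and he stops believing the first witness as well. This happens however small χ is, and it cannot happen at χ = 0. Proposition 4 uses this effect to make every χ-CSE with χ > 0 follow a different path from every sequential equilibrium. Section 4.2 obtains the same separation for 0 < χ < 1/3 with two players and correlated types.

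Section 4.3 turns to pooling. Proposition 6 lists exactly which sets can be the set of χ at which a pooling profile is a CSE. With an informed receiver, pooling can appear and disappear any finite number of times as χ grows.

The closest earlier work is FLP's. They observe that cursed beliefs about independent types are generally correlated, and our first construction builds on that observation. We know of no earlier counterexample to either of their two statements. The idea that tiny doubts can govern inference after an unexpected move is familiar from Fudenberg, Kreps, and Levine (1988), who perturb the game. Here the game is fixed, and the doubts come from the solution concept. The result contrasts with logit agent quantal response equilibrium, whose limits are sequential (McKelvey and Palfrey, 1998). Proposition 2 combines connectedness with generic finiteness, in the manner of Kohlberg and Mertens (1986). Proposition 6 is in the spirit of the universality theorems of Datta (2003) and Vigeral and Viossat (2016). The sequential cursed equilibrium of Cohen and Li (2022) is a different concept, about which we make no claims.

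¹ Numbered references are to the version of April 11, 2023. The paper was later published as Fong, Lin, and Palfrey (2025). We have not compared the wording of these statements with the published text.

## 2 The Model

Section 2.1 recalls FLP's definitions, and Section 2.2 characterizes consistent beliefs. Throughout, $\eta=1-\chi$.

### 2.1 Games and Equilibrium

There are $n\ge2$ players and $T$ stages. Player $i$ privately observes a type $\theta_i$ in a finite set $\Theta_i$. The common prior $F$ has full support. At each non-terminal public history $h$, the players simultaneously choose actions from finite sets that do not depend on types, and the actions are then observed. A player who does not move has a single action. Payoffs depend on the type profile and the terminal history. The *outcome* of a strategy profile is the distribution it induces on such pairs.

An assessment $(\mu,\sigma)$ consists of beliefs $\mu_i(\theta_{-i}|h,\theta_i)$ and behavioral strategies $\sigma_i(a_i|h,\theta_i)$ at non-terminal histories. For player $i$, the *average* and *perceived* strategies of the others are

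$$\bar\sigma_{-i}(a_{-i}|h,\theta_i)=\sum_{\theta_{-i}}\mu_i(\theta_{-i}|h,\theta_i)\,\sigma_{-i}(a_{-i}|h,\theta_{-i}),$$

$$\sigma^\chi_{-i}(a_{-i}|h,\theta)=\chi\,\bar\sigma_{-i}(a_{-i}|h,\theta_i)+\eta\,\sigma_{-i}(a_{-i}|h,\theta_{-i}).$$

The *χ-cursed Bayes' rule* starts from $F(\cdot|\theta_i)$ and requires

$$\mu_i(\theta_{-i}|(h,a),\theta_i)\,\bar\sigma_{-i}(a_{-i}|h,\theta_i)=\mu_i(\theta_{-i}|h,\theta_i)\,\sigma^\chi_{-i}(a_{-i}|h,\theta).\tag{1}$$

**Definition 1.** An assessment is *χ-consistent* if it is a limit of totally mixed assessments that satisfy this rule. It is *sequentially rational at χ* if, at every $(h,\theta_i)$, the strategy $\sigma_i$ is optimal given $\mu_i$ and $\sigma^\chi_{-i}$. A *χ-CSE* has both properties. The set of χ-CSE is $\Phi(\chi)$.

Thus $\Phi(0)$ is the set of sequential equilibria. Each $\Phi(\chi)$ is nonempty (FLP, Proposition 1). We use the following consequences of the definitions without further comment.

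- Under (1), a player is an ordinary Bayesian within his perceived model. So the one-stage deviation principle holds, and he expects his next belief to equal his current one on average.
- His perceived distribution of the others' current actions is $\bar\sigma_{-i}$.
- In a consistent assessment, his belief does not depend on his own latest action.
- Perceived payoffs are polynomial in $(\chi,\mu,\sigma)$. Hence sequential rationality, like (1), is preserved under limits.

### 2.2 Consistent Beliefs

**Definition 2.** A *likelihood system* for $\sigma$ assigns to each player $j$, history $h$ and action $a_j$ a distribution $\ell_j(\cdot|h,a_j)$ on $\Theta_j$ such that

$$\sigma_j(a_j|h,\theta_j)=\ell_j(\theta_j|h,a_j)\sum_{\theta_j'}\sigma_j(a_j|h,\theta_j').$$

The distribution is determined by $\sigma$ if some type uses $a_j$ at $h$, and is arbitrary otherwise. The set of pairs $(\sigma,\ell)$ is compact.

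Let $M(\chi,\ell)$ be the belief system that starts from $F(\cdot|\theta_i)$ and follows

$$\mu_i(\theta_{-i}|(h,a),\theta_i)=\mu_i(\theta_{-i}|h,\theta_i)\left[\chi+\eta\,\frac{L(\theta_{-i})}{\mathbb E L}\right],\qquad L(\theta_{-i})=\prod_{j\ne i}\ell_j(\theta_j|h,a_j),\tag{2}$$

where the expectation is under $\mu_i(\cdot|h,\theta_i)$. If $\chi>0$, all these beliefs have full support, so $\mathbb EL>0$. Hence $M$ is well defined and continuous for $\chi\in(0,1]$. If $T\le2$, the rule is applied only to the prior, so the same is true for $\chi\in[0,1]$.

For totally mixed profiles, (2) is FLP's Lemma 1. The next lemma extends it to all profiles.

**Lemma 1.**

1. *Every pair $(\sigma,\ell)$ is a limit of pairs whose profiles are totally mixed.*
2. *Suppose $\chi>0$ or $T\le2$. Then $(\mu,\sigma)$ is χ-consistent if and only if $\mu=M(\chi,\ell)$ for some likelihood system $\ell$ for $\sigma$.*
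3. *Suppose $n=2$ and $(\mu,\sigma)$ is 0-consistent. For each $h$ there is a distribution $L$ on $\Theta_1$ such that $\mu_2(\cdot|h,\theta_2)\propto F(\cdot|\theta_2)L(\cdot)$ for every $\theta_2$.*

*Proof.* See Appendix A.

## 3 General Properties of χ-CSE

Say that a player *signals* at $h$ if he has at least two types and at least two actions there. Call a game *separable* if types are independent and, at each history, each player has at most one opponent who signals. With independent types, all two-player games are separable, and so are all games in which players move one at a time.

**Proposition 1.**

1. *In every game, $\Phi$ is upper hemicontinuous on $(0,1]$.*
2. *In every game, the strategies in any limit of χ-CSE as $\chi\to0$ form a Bayesian Nash equilibrium.*
3. *If $T\le2$ or the game is separable, $\Phi$ is upper hemicontinuous on $[0,1]$.*

*Proof.* See Appendix A.

In a separable game, the perceived strategies come from a single ordinary strategy profile close to the true one, so cursedness acts like a tremble. In other games, perceived errors can be correlated across opponents or can depend on the observer's type. Sections 4.1 and 4.2 exploit these two possibilities.

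For generic payoffs, a weaker link to sequential equilibrium remains.

**Proposition 2.** *Suppose the game has finitely many Bayesian Nash equilibrium outcomes. Then there are positive $\chi_k\to0$ and $\chi_k$-CSE whose outcomes converge to a sequential equilibrium outcome.*

*Proof.* See Appendix A.

For a fixed game tree and prior, the hypothesis holds for all payoffs outside a closed set of measure zero (Kreps and Wilson, 1982; Govindan and Wilson, 2001).

As in FLP, a profile is *pooling* if at every history all types of each player choose the same pure action. Its perceived strategies equal the true ones, so χ matters only through the consistency requirement.

**Proposition 3.** *Suppose types are independent, $(\mu,\sigma)$ is a pooling χ-CSE, and $0\le\chi'<\chi$. Then some $\chi'$-CSE has the same outcome as $\sigma$. If the game is separable, some $\chi'$-CSE has the strategy profile $\sigma$ itself.*

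*Proof.* See Appendix A.

## 4 Constructions

### 4.1 A Retraction Game with Two Witnesses

The players are two witnesses and a judge. Witness $j$ has a type $\theta_j\in\{0,1\}$. The types are independent and uniform, and the judge has no private information.

1. In stage 1, each witness $j$ makes a report $m_j\in\{0,1\}$.
2. In stage 2, witness 2 chooses $z\in\{W,P,R\}$: she waits, prepares for an audit, or retracts. Simultaneously, the judge chooses whether to audit, $x\in\{0,1\}$.
3. In stage 3, witness 1 makes a second report $y\in\{0,1\}$. Simultaneously, the judge chooses whether to rely on her first report, $d\in\{0,1\}$.

Let $e=\mathbf 1\{y\ne m_1\}$. Witness 1 and the judge receive

$$u_1=-\mathbf 1\{m_1\ne\theta_1\}-\mathbf 1\{y\ne\theta_1\},\qquad u_J=d(1-4e)+x\big(4\cdot\mathbf 1\{z=R\}-5e\big).$$

Table 1 gives the payoff of witness 2. No payoff depends on another player's type, so values are private.

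**Table 1: Payoff of Witness 2**

| | $W$ | $P$ | $R$ |
|---|---|---|---|
| Her report was true | $0$ | $8x-1$ | $5d-1$ |
| Her report was false | $-2$ | $-2$ | $-1$ |

**Proposition 4.** *In every sequential equilibrium, witness 2 chooses $P$ with probability one. For every $\chi\in(0,1]$ and in every χ-CSE, she chooses $W$ with probability one.*

*Proof.* Consider a χ-CSE with $\chi\in[0,1]$. Witness 1's payoff depends only on her own type and reports, so she is truthful both times. Witness 2 gets at most $-1$ by lying and can secure $0$ by telling the truth. So she is truthful, and she retracts if she has lied.

Fix the stage-1 reports. Let $q$ be the probability that witness 2 retracts when her report was true.

By (1), at stage 2 the judge assigns probability $\chi/4$ to each of the three type profiles other than the reported one. He therefore expects a retraction with probability $\chi/2+q(1-\chi/2)$.

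Let $\pi$ be his stage-3 belief that witness 1 lied. This is also the probability he then assigns to $e=1$, so $d=1$ is worth $1-4\pi$ more than $d=0$. The belief $\pi$ does not depend on $x$, and its expectation at stage 2 is $\chi/2$. His gain from auditing is therefore

$$4\left[\frac\chi2+q\left(1-\frac\chi2\right)\right]-\frac{5\chi}2=q(4-2\chi)-\frac\chi2.\tag{3}$$

Suppose (3) is positive. Then he audits, so $P$ pays the truthful witness $7$ while $R$ pays at most $4$. This gives $q=0$, contradicting the positivity of (3). Hence (3) is at most zero, and

$$q\le\chi/4.$$

**Case 1: $\chi=0$.** Under any totally mixed profile, the judge's Bayesian belief about $\theta_1$ depends only on $m_1$, because types are independent. Witness 1 is truthful, so consistency gives $\pi=0$ at every stage-3 history. Hence $d=1$. Then $R$ pays $4$, so $W$ is not optimal. Since $q=0$, witness 2 chooses $P$.

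**Case 2: $\chi>0$.** By (2), the judge's belief after a retraction is

$$\pi=\frac{\chi^2}{2}+\eta\,\frac{(\chi/4)(1+q)}{\chi/2+q(1-\chi/2)}\;\ge\;\frac{\chi^2}{2}+\frac{1-\chi}{3}\;\ge\;\frac5{18}\;>\;\frac14.\tag{4}$$

So $d=0$ after a retraction, and $R$ pays $-1$. Hence $q=0$. Now (3) is negative, the judge does not audit, and $P$ also pays $-1$. Witness 2 chooses $W$. ∎

Limit points of χ-CSE as $\chi\to0$ exist by compactness, and in this game none of them is a sequential equilibrium. This refutes FLP's Proposition 2 and Corollary 1.

The discontinuity is visible in (4). At $q=0$, the belief $\pi$ tends to $1/2$ as $\chi\to0$, whereas consistency at $\chi=0$ requires $\pi=0$. The limit thus violates the "no signaling what you don't know" condition of Fudenberg and Tirole (1991).

By Proposition 2, a separation of *all* equilibria at all small χ needs nongeneric payoffs. The existence of non-sequential limit outcomes does not.

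**Claim 1.** *Delete the actions $P$ and $x=1$, and change each remaining payoff by any amount less than $1/4$ in absolute value. In every sequential equilibrium of the resulting game, witness 2 retracts with probability one. One pure strategy profile, under which she retracts with probability zero, is part of a χ-CSE for every $\chi\in(0,1/4]$.*

*Proof.* See Appendix B.

### 4.2 A Retraction Game with an Informed Judge

With correlated types, one witness is enough. Remove witness 1. The remaining witness has a uniform type $\theta\in\{0,1\}$, reports $m$, chooses $z$, and is paid according to Table 1. The judge now has a type $s\in\{0,1\}$, which equals $\theta$ with probability $3/4$ for each $\theta$. He chooses $x$ in stage 2 and $d$ in stage 3. With $e=\mathbf 1\{m\ne\theta\}$, his payoff is

$$u_J=\begin{cases}d(1-4e)+x\big(\mathbf 1\{z=R\}-3e\big)&\text{if }s=m,\\ d(3e-2)-x&\text{if }s\ne m.\end{cases}$$

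**Proposition 5.** *In every sequential equilibrium, the witness chooses $P$ with probability one. For every $\chi\in(0,1/3)$ and in every χ-CSE, she chooses $P$ with probability zero.*

*Proof.* See Appendix B.

The odds that the two types of a Bayesian judge assign to a lie always differ by a factor of nine. After a rare retraction, the odds of slightly cursed judges differ by a factor of about three. They can therefore respond in a way that no consistent Bayesian beliefs support.

The two games show that the conditions on $n$, $T$ and the prior in Proposition 1 cannot be improved.

**Corollary 1.** *Fix $n\ge2$ and $T\ge1$. Consider the class of games with $n$ players and $T$ stages, with either independent types or unrestricted priors.*

1. *If $T\le2$, or if $n=2$ and types are independent, then $\Phi$ is upper hemicontinuous in every game of the class.*
2. *Otherwise, the class contains a game with at most two types per player in which, for all $\chi\in(0,1/3)$, every χ-CSE outcome and every sequential equilibrium outcome have disjoint supports.*

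*Proof.* Part 1 follows from Proposition 1. For part 2, add players with one type and one action, and trivial final stages, to the game of Proposition 4 or Proposition 5. ∎

### 4.3 Pooling Equilibria with an Informed Receiver

For a pooling profile $\sigma$, let

$$S(\sigma)=\{\chi\in[0,1]:(\mu,\sigma)\in\Phi(\chi)\text{ for some }\mu\}.$$

FLP's Proposition 5 asserts that $S(\sigma)$ is empty or an interval containing zero. This already fails with two types on each side.

**Example 1.** A sender has type $\theta$ and a receiver has type $s$, distributed as in Section 4.2. The sender chooses *Out* or *In*. After *In*, the receiver passes or bets. The sender gets $1$ if there is a bet and $0$ otherwise. The receiver gets $0$ unless he bets, in which case he gets:

| | $\theta=0$ | $\theta=1$ |
|---|---|---|
| $s=0$ | $1$ | $-1$ |
| $s=1$ | $-7$ | $1$ |

**Claim 2.** *Let $\sigma$ be the profile in which every sender type stays out and every receiver type passes. Then $S(\sigma)=[1/3,2/3]$.*

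*Proof.* See Appendix B.

Passing requires the pessimistic receiver to be fairly optimistic, without the optimistic receiver being too optimistic. When χ is small, evidence that moves the first far enough moves the second too far. When χ is large, the first cannot be moved far enough.

The next result gives all the restrictions on $S(\sigma)$. Single points count as intervals, and the empty union is allowed.

**Proposition 6.** *A set $S\subseteq[0,1]$ equals $S(\sigma)$ for some pooling profile $\sigma$ of some game if and only if either*

1. *$S=[0,1]$, or*
2. *$S$ is a finite union of intervals, $1\notin S$, and $S\cup\{0\}$ is closed.*

*In case 2, two players and three stages suffice, and two stages suffice if $S$ is closed. The game can also be chosen so that, for $\chi\notin S$, no χ-CSE has the outcome of $\sigma$.*

*Proof.* See Appendix B.

The construction extends Example 1. Each receiver type's willingness to pass is a linear inequality in the likelihoods of the unused message, with coefficients affine in χ. A chain of these constraints generates the powers of $\eta$, and one more tests the sign of any chosen polynomial. A third stage allows the single point $\chi=0$ to be removed. For instance, a pooling profile can be a χ-CSE for every $\chi\in(0,0.99]$ although its outcome is not a sequential equilibrium outcome.

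## 5 Concluding Remarks

An arbitrarily small degree of cursedness can change the path of play in every equilibrium of a fixed game. Table 2 summarizes where this can and cannot happen. FLP's signaling, centipede and voting games all have two stages or are separable, so their equilibrium correspondences are upper hemicontinuous.

**Table 2: Summary of Results**

| Class of games | Limits of χ-CSE as χ → 0 | Pooling as χ varies |
|---|---|---|
| Separable | All are sequential | Profile survives a fall in χ |
| Independent types, $T=2$ | All are sequential | Outcome survives a fall in χ |
| Unrestricted prior, $T=2$ | All are sequential | Every closed set in Proposition 6 occurs |
| Independent types, $n\ge3$, $T\ge3$ | Possibly none is sequential | Outcome survives a fall in χ |
| Unrestricted prior, $n\ge2$, $T\ge3$ | Possibly none is sequential | Every set in Proposition 6 occurs |

We have not characterized the limits of χ-CSE in a given game. They are Bayesian Nash equilibria, and generically one of them has a sequential equilibrium outcome, but a description that does not refer to χ remains open.

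The retraction game also suggests an experiment. CSE predicts that an unexpected retraction by one source discredits an independent source that spoke *at the same time*, even for nearly rational observers. If the sources speak one after the other, the game is separable and there is no such effect.

## Appendix A: Proofs for Sections 2 and 3

### Proof of Lemma 1

**Part 1.** Fix a small $\delta>0$. If no type of player $j$ uses $a_j$ at $h$, let type $\theta_j$ play it with probability $\delta\,[\ell_j(\theta_j|h,a_j)+\delta]$. Divide the remaining probability among the used actions in proportion to $\sigma_j(a_j|h,\theta_j)+\delta$.

The resulting profile is totally mixed and tends to $\sigma$ as $\delta\to0$. Its likelihoods tend to $\ell$. For unused actions this holds by construction. For used actions it holds because the sum in Definition 2 has a positive limit.

**Part 2.** A totally mixed profile has a unique likelihood system, and $\sigma_{-i}(a_{-i}|h,\cdot)$ is proportional to $L$. Dividing (1) by $\bar\sigma_{-i}$ then gives (2). Necessity follows from compactness of the set of pairs and continuity of $M$. Sufficiency follows from part 1 and continuity of $M$.

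**Part 3.** Along an approximating sequence, let $L^k(\theta_1)$ be the probability that type $\theta_1$ takes her actions in $h$, normalized to sum to one over $\Theta_1$. Bayes' rule gives beliefs proportional to $F(\cdot|\theta_2)L^k$. Take a limit point $L$. Since $F$ has full support, the normalizing constants have positive limits. ∎

### Proof of Proposition 1

Assessments lie in a compact set, so it suffices to check that the graph is closed. Let $(\mu^k,\sigma^k)\in\Phi(\chi_k)$ and $(\chi_k,\mu^k,\sigma^k)\to(\chi,\mu,\sigma)$. The limit is sequentially rational at χ. When $\chi=0$, sequential rationality at the initial history gives part 2.

Suppose $\chi>0$ or $T\le2$. By Lemma 1, $\mu^k=M(\chi_k,\ell^k)$ for large $k$. Along a subsequence, $\ell^k$ converges to a likelihood system $\ell$ for $\sigma$, and $\mu=M(\chi,\ell)$. So the limit is χ-consistent.

It remains to treat $\chi=0$ in a separable game. Consider any χ and any totally mixed $\sigma$, with its χ-cursed beliefs $\mu$. At most one factor of $L$ in (2) is nonconstant. By induction,

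$$\mu_i(\theta_{-i}|h,\theta_i)=\prod_{j\ne i}\nu_j(\theta_j|h),$$

where $\nu_j$ starts from the prior marginal and follows

$$\nu_j(\theta_j|(h,a))=\nu_j(\theta_j|h)\left[\chi+\eta\,\frac{\ell_j(\theta_j|h,a_j)}{\mathbb E_{\nu_j(\cdot|h)}\,\ell_j(\cdot|h,a_j)}\right].\tag{5}$$

Define a totally mixed profile $\tau$ by

$$\tau_j(a_j|h,\theta_j)=\chi\sum_{\theta_j'}\nu_j(\theta_j'|h)\,\sigma_j(a_j|h,\theta_j')+\eta\,\sigma_j(a_j|h,\theta_j).$$

The bracket in (5) equals $\tau_j(a_j|h,\theta_j)$ divided by its mean under $\nu_j(\cdot|h)$. Hence $\mu$ is the ordinary Bayesian belief system of $\tau$. Moreover, $\|\tau-\sigma\|_\infty\le\chi$.

It follows that every χ-consistent assessment lies within distance χ of the closed set of 0-consistent assessments. So a limit of $\chi_k$-consistent assessments with $\chi_k\to0$ is 0-consistent. ∎

### Proof of Proposition 2

We use the following theorem (Browder, 1960; Mas-Colell, 1974). Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $B:[0,1]\times X\rightrightarrows X$ have a closed graph and nonempty convex values. Then $\{(\chi,x):x\in B(\chi,x)\}$ contains a connected set that meets both $\{0\}\times X$ and $\{1\}\times X$.

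**Step 1: Perturbed best replies.** Fix $\delta\in(0,1)$. For a profile $\sigma$, let $\sigma^\delta$ mix $\sigma$ with uniform play at every information set, with weight $\delta$ on the latter. Let $B_\delta(\chi,\sigma)$ be the set of profiles that use, at each information set, only actions that are optimal one-stage choices. Optimality is evaluated at $\sigma^\delta$ and its χ-cursed beliefs, with the player's own later play also given by $\sigma^\delta$.

Each value of $B_\delta$ is a product of faces of simplices. The payoffs that define it are continuous in $(\chi,\sigma)$, including at $\chi=0$, because $\sigma^\delta$ is totally mixed. The theorem gives a connected set $C_\delta$ of fixed points that meets $\chi=0$ and $\chi=1$. Taking its closure, we may assume that it is compact.

**Step 2: Removing the perturbation.** Choose $\delta_k\to0$ so that $C_{\delta_k}$ converges in the Hausdorff metric. The limit $C$ is compact and connected, and meets $\chi=1$.

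Each $(\chi,\sigma)\in C$ is a limit of points $(\chi_k,\sigma_k)\in C_{\delta_k}$. Along a subsequence, the associated beliefs converge to some $\mu$. The assessment $(\mu,\sigma)$ satisfies (1). Any action used by $\sigma$ is used by $\sigma_k$ for large $k$, so it is an optimal one-stage choice in the limit. Thus $(\mu,\sigma)$ is sequentially rational at χ.

If $\chi>0$, Lemma 1 and continuity of $M$ show that $(\mu,\sigma)$ is a χ-CSE. If $\chi=0$, then $\sigma$ is a Bayesian Nash equilibrium. Finally, a convergent subsequence of points with $\chi_k=0$ gives $(0,\sigma^*)\in C$, where $\sigma^*$ is part of a sequential equilibrium.

**Step 3: Finiteness.** Let $o(\sigma)$ be the outcome of $\sigma$. The set $\{(\chi,o(\sigma)):(\chi,\sigma)\in C\}$ is connected and has more than one point, so $(0,o(\sigma^*))$ is not isolated in it. By hypothesis, only finitely many of its points have $\chi=0$. Hence $(0,o(\sigma^*))$ is a limit of points with $\chi>0$. ∎

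### Proof of Proposition 3

Since $\chi>0$, Lemma 1 gives $\mu=M(\chi,\ell)$. The actions prescribed by $\sigma$ have uniform likelihoods.

In a separable game, call every history *regular*. In any other game, call a history regular if at most one player departs from $\sigma$ in each of its stages. At each step of a regular history, at most one factor of $L$ in (2) is nonconstant. So beliefs at regular histories are products of the marginals $\nu_j$ in (5).

At each regular $h$, define

$$\ell_j'(\theta_j|h,a_j)\;\propto\;(\chi-\chi')+\eta\,\frac{\ell_j(\theta_j|h,a_j)}{\mathbb E_{\nu_j(\cdot|h)}\,\ell_j(\cdot|h,a_j)}.$$

These likelihoods are strictly positive, and are uniform for the prescribed actions. The right side has mean $1-\chi'$ under $\nu_j(\cdot|h)$. Hence the bracket in (5) is the same for $(\chi',\ell')$ as for $(\chi,\ell)$, and both generate $\mu$ at regular histories.

By the construction in Lemma 1(1), choose totally mixed play at regular histories that converges to $\sigma$, with likelihoods converging to $\ell'$. Hold its $k$th term fixed. At the other histories, take a fixed point of the perturbed best-reply correspondence in Step 1 above, with parameters $\chi'$ and $\delta_k\to0$. It exists by Kakutani's theorem. Let $(\mu',\sigma')$ be a limit point of the resulting totally mixed assessments.

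This assessment is $\chi'$-consistent. As in Step 2, it has no profitable one-stage deviation at irregular histories.

At regular histories, $\sigma'=\sigma$. Also $\mu'=\mu$ there, because (2) is continuous at strictly positive likelihoods even if $\chi'=0$. No deviation by a single player leads from a regular history to an irregular one. So all payoff comparisons at regular histories are the same as under $(\mu,\sigma)$.

Thus $(\mu',\sigma')$ is a $\chi'$-CSE with the outcome of $\sigma$. In a separable game, $\sigma'=\sigma$ everywhere. ∎

## Appendix B: Proofs for Section 4

### Proof of Claim 1

The perturbation changes any difference of expected payoffs by less than $1/2$. In a sequential equilibrium, witness 1 is therefore still truthful both times. As in Case 1 of Proposition 4, $\pi=0$ at every stage-3 history, and the judge chooses $d=1$. Witness 2 then strictly prefers $R$ to $W$, whether or not she lied.

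Now let $\chi\in(0,1/4]$. Consider the profile in which all reports are truthful, witness 2 retracts if and only if she lied, and the judge chooses $d=1$ if and only if $z=W$. By (2), his beliefs after $R$ and $W$ are

$$\pi_R=\frac{\chi^2}2+\frac\eta2\ge\frac38,\qquad \pi_W=\frac{\chi^2}2+\eta\,\frac{\chi/4}{1-\chi/2}\le\frac\chi2\le\frac18.$$

At the unperturbed payoffs, a one-stage deviation costs the judge at least $1/2$ and costs a witness at least $1$. All these deviations remain unprofitable after the perturbation, and consistency does not involve payoffs. ∎

### Proof of Proposition 5

Consider a χ-CSE with $\chi\in[0,1/3)$. As before, the witness is truthful, and retracts if she has lied. Fix her report $m$, and let $q$ be the probability that she retracts a true report.

Call the judge *agreeing* if $s=m$ and *disagreeing* otherwise. At stage 2, a truthful witness assigns these types probabilities $3/4$ and $1/4$. Put $\lambda=\chi/4$. The agreeing judge assigns probability $\lambda$ to a lie, and the disagreeing judge assigns $3\lambda$.

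The disagreeing judge never audits. The agreeing judge's gain from auditing is

$$\lambda+q(1-\lambda)-3\lambda=q(1-\lambda)-2\lambda.$$

If this were positive, $P$ would pay the truthful witness $8\cdot\frac34-1=5$, while $R$ pays at most $4$. Then $q=0$, a contradiction. Hence

$$q\le q^*:=\frac{2\lambda}{1-\lambda}.$$

Let $\pi_A$ and $\pi_D$ be the probabilities that the agreeing and disagreeing judges assign to a lie after a retraction. Neither depends on $x$. Their gains from $d=1$ are $1-4\pi_A$ and $3\pi_D-2$.

**Case 1: $\chi=0$.** Here $q=0$. By Lemma 1(3), the two judges' odds of a lie after $R$ are $\rho/3$ and $3\rho$, for some $\rho\in[0,\infty]$. If $\rho<1$, then $\pi_A<1/4$. If $\rho\ge1$, then $\pi_D\ge3/4$.

So at least one type of judge chooses $d=1$ after $R$, whatever $x$ was. Thus $R$ pays at least $5/4-1>0$, and $W$ is not optimal. The witness chooses $P$.

**Case 2: $0<\chi<1/3$.** Suppose $q=q^*$, which is positive. By (2),

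$$\pi_A=\chi\lambda+\frac\eta3=\frac14+\frac{(1-\chi)(1-3\chi)}{12}>\frac14,$$

$$\pi_D=\chi\cdot3\lambda+\eta\,\frac{3(1-\lambda)}{5-9\lambda}<\frac23.$$

The last inequality holds because $\lambda<1/12$, so both $3\lambda$ and $3(1-\lambda)/(5-9\lambda)$ are below $2/3$. Both judges therefore choose $d=0$ after $R$. Then $R$ pays $-1$ and $q=0$, a contradiction.

Hence $q<q^*$, and neither judge audits. Thus $P$ pays $-1$, less than $W$, and is not chosen. ∎

### Proof of Claim 2

Let $b_s$ be the probability that receiver type $s$ assigns to $\theta=1$ after *In*. Both types are willing to pass if and only if $b_0\ge1/2$ and $b_1\le7/8$. The sender is then willing to stay out.

Let $l\in[0,1]$ be the likelihood of $\theta=1$ attached to *In*. By Lemma 1(2), the consistent beliefs are

$$b_0=\frac\chi4+\frac{\eta\,l}{3-2l},\qquad b_1=\frac{3\chi}4+\frac{3\eta\,l}{1+2l}.$$

The condition $b_0\ge1/2$ requires $l>1/2$. Substitute $k=4(1-l)/(2l-1)$, which ranges over $[0,\infty)$. Then

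$$b_0=\frac14+\frac{3\eta}{4(1+k)},\qquad b_1=\frac34+\frac{3\eta}{4(3+k)}.$$

The two conditions become $6\eta-3\le k\le3\eta-1$. A solution $k\ge0$ exists if and only if $1/3\le\eta\le2/3$. ∎

### Proof of Proposition 6

**Step 1: Necessity.** By Lemma 1, $S(\sigma)\cap(0,1]$ is the projection of the set of $(\chi,\ell)$ such that $\chi\in(0,1]$, $\ell$ is a likelihood system for $\sigma$, and $(M(\chi,\ell),\sigma)$ is sequentially rational. This set is defined by finitely many rational equalities and inequalities. By the Tarski–Seidenberg theorem, its projection is a finite union of intervals. Hence so is $S(\sigma)$.

Proposition 1(1) and compactness of the set of belief systems show that $S(\sigma)\cup\{0\}$ is closed.

Suppose $1\in S(\sigma)$. At $\chi=1$, beliefs equal $F(\cdot|\theta_i)$ at every history. Type-independent trembles around $\sigma$ produce these same beliefs for every χ. The perceived strategies of a pooling profile do not depend on χ, so $S(\sigma)=[0,1]$.

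**Step 2: Preliminaries for sufficiency.** A game with constant payoffs realizes $S=[0,1]$. So let $S$ be as in case 2. Write its closure $\bar S$ as a finite union of disjoint closed intervals $[a_r,b_r]$, and put

$$p(\chi)=-\prod_r(\chi-a_r)(\chi-b_r)=\sum_{k=0}^Dc_k\eta^k.$$

Then $p(\chi)\ge0$ if and only if $\chi\in\bar S$. We may take $D\ge1$ by adding a zero coefficient. Let

$$\kappa=1-\max(S\cup\{0\})\in(0,1],\qquad\gamma=\frac{\kappa}{D+1}.$$

Use the moves and sender payoffs of Example 1, with sender types $\{*,0,1,\dots,D\}$. A receiver type is specified by a full-support distribution $f$ on sender types and a payoff $v(\theta)$ from betting. The common prior draws a receiver type uniformly and then draws $\theta$ from that type's $f$. Let $\sigma$ prescribe *Out* and passing everywhere.

The sender's belief has full support until the receiver moves. So if any receiver type bets with positive probability, the sender strictly prefers reaching that move to staying out. If all types pass, she is indifferent. It therefore suffices to construct a game in which consistent beliefs can make every receiver type willing to pass exactly when $\chi\in S$.

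**Step 3: Imposing a linear constraint.** Let $\ell$ be the likelihood vector of *In*. Take a vector $w$ whose entries sum to zero, and a vector $g=cf$, where $c\ge0$ and $f$ is a full-support distribution. Consider the receiver type with prior $f$ and

$$v(\theta)=\frac{w(\theta)}{f(\theta)}-c.$$

By (2), his belief after *In* is $f(\theta)\,[\chi+\eta\,\ell(\theta)/(f\cdot\ell)]$. His expected payoff from betting is therefore

$$\frac{\eta\,w\cdot\ell-g\cdot\ell}{f\cdot\ell}.$$

He is willing to pass if and only if $\eta\,w\cdot\ell\le g\cdot\ell$. Adding the type $(f,-v)$ imposes equality. This works whenever $g$ is zero or strictly positive.

**Step 4: Closed sets.** Write $\Delta_k=\ell(k)-\ell(*)$. The coefficients of each $\Delta_k$ sum to zero. Use Step 3 to impose

$$\eta\,\Delta_0=\gamma\sum_\theta\ell(\theta),\tag{6}$$

$$\eta\left(\Delta_0+\frac\gamma2\Delta_{k-1}\right)=\gamma\sum_\theta\ell(\theta)+\frac\gamma2\Delta_k\qquad(k=1,\dots,D),\tag{7}$$

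$$-\eta\sum_{k=0}^Dc_k\Delta_k\le0.\tag{8}$$

This is allowed because every coordinate of $\ell$ has a coefficient of at least $\gamma/2$ on the right sides of (6) and (7).

Suppose a distribution $\ell$ satisfies these constraints. By (6), $\eta>0$ and $\Delta_0=\gamma/\eta$. Subtracting (6) from (7) gives $\Delta_k=\eta\Delta_{k-1}$, so $\Delta_k=\gamma\eta^{k-1}$. Now (8) says $\gamma p(\chi)\ge0$, so $\chi\in\bar S$.

Conversely, let $\chi\in\bar S$. Then $\eta\ge\kappa$, so each number $\Delta_k=\gamma\eta^{k-1}$ lies in $(0,1/(D+1)]$. Therefore

$$\ell(*)=\frac{1-\sum_k\Delta_k}{D+2},\qquad\ell(k)=\ell(*)+\Delta_k$$

defines a distribution, and it satisfies (6)–(8). Since *In* is unused, any distribution is an admissible likelihood vector. By Lemma 1(2), this proves the proposition for closed $S$, with two stages.

**Step 5: Removing zero.** If $S$ is not closed, then $S=\bar S\setminus\{0\}$. Give the sender an extra first-stage action, *Delay*. After *Delay* she chooses *Out* or *In* in stage 2. After (*Delay*, *In*), the receiver passes or bets in stage 3. The receiver types of Step 4 get $-1$ from betting there.

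Add two receiver types, who get $-1$ from betting after a first-stage *In*. Their priors are $f$ and $f'$, where

$$f(0)=f(1)=\tfrac13,\qquad f'(0)=f'(1)=\tfrac16,$$

and the remaining mass is spread evenly over the other sender types.

For a belief $\mu$, let $G(\mu)=\mu(0)-(1+\kappa)\mu(1)$. Choose the stage-3 payoffs so that betting is worth $\kappa^2/13-G(\mu)$ to the first new type at belief $\mu$, and $G(\mu')$ to the second at belief $\mu'$. Both are willing to pass if and only if

$$G(\mu)\ge\kappa^2/13\quad\text{and}\quad G(\mu')\le0.\tag{9}$$

For $\chi>0$, Step 4 still applies to the first-stage *In*. It remains to show that (9) is impossible at $\chi=0$ and possible for every $\chi\in(0,1-\kappa]$.

*Let $\chi=0$.* By Lemma 1(3), $\mu\propto fL$ and $\mu'\propto f'L$ for a common $L$. Both $G(\mu)$ and $G(\mu')$ then have the sign of $L(0)-(1+\kappa)L(1)$. So (9) fails.

*Let $0<\chi\le1-\kappa$.* Give *Delay* a likelihood proportional to $t\in(0,1]$ at type $0$, to $0$ at type $1$, and to $1$ at every other type. By (2), the two receivers' odds of type $0$ against type $1$ become

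$$\rho=1+\frac{3\eta t}{\chi(t+1)},\qquad\rho'=1+\frac{6\eta t}{\chi(t+4)}.$$

The quantity $\rho'-1$ tends to zero as $t\to0$, and is at least $\eta\ge\kappa$ at $t=1$. Choose $t$ so that $\rho'=1+\kappa$. Then

$$\rho=1+\kappa\,\frac{t+4}{2t+2}\ge1+\frac{5\kappa}4.$$

Give the second-stage *In* the likelihood that is uniform on $\{0,1\}$. By (2), this update preserves both odds and puts total probability at least $\eta\ge\kappa$ on $\{0,1\}$. Hence $G(\mu')=0$. Since $(\rho-1-\kappa)/(\rho+1)$ is increasing in $\rho$,

$$G(\mu)=\big(\mu(0)+\mu(1)\big)\,\frac{\rho-1-\kappa}{\rho+1}\;\ge\;\kappa\cdot\frac{\kappa}{8+5\kappa}\;\ge\;\frac{\kappa^2}{13}.$$

So (9) holds. Both actions are unused under $\sigma$, so their likelihoods can be chosen freely and independently of the vector in Step 4. Lemma 1(2) gives χ-consistency, and therefore $S(\sigma)=S$. ∎
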